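# The Packet Cost of Network Tomography: Pairs, Triples and Longer Trains

Claude

*Autonomous unpublished manuscript*

**Abstract**—Efficient tomographic methods recover a balanced routing tree with $N$ end hosts from $O(N\log N)$ pairwise similarities. Each similarity, however, is estimated from many packets. We determine how many packets are needed in all. Our model has bounded branching and independent Gaussian link delays with unknown variances in a fixed range. Probes are adaptively chosen trains of at most $m$ packets, which see identical delays on shared links. For trees of unrestricted depth, the optimal number of packets is $N^{5/3}$ with packet pairs and $N^{3/2}/\sqrt m$ for every $3\le m\le N$, up to polylogarithmic factors. Near-linear cost is therefore impossible with pairs, and a third packet changes the exponent. For balanced trees and every $2\le m\le N$, the optimum is $\Theta\big(N\log^2N/\log(1+m/\log N)\big)$. This runs from $N\log^3N$ for pairs to $N\log N$ for multicast.

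## I. INTRODUCTION

Network tomography infers a routing tree from measurements taken at its leaves. In the delay-based approach, a source sends back-to-back packets to two end hosts, and the covariance of their delays measures how much of the route they share. The method needs no help from routers. Its main drawback is the traffic it generates.

Eriksson, Dasarathy, Barford and Nowak [1] reduce this traffic by choosing pairs adaptively. Using a Depth-First Search ordering, they recover a balanced tree of bounded degree from $O(N\log N)$ pairwise similarities. Their analysis charges one probe per similarity, while their Internet experiment spends 1,500 packet pairs on each. The accuracy of a similarity depends on which hosts are probed, so minimizing similarities and minimizing packets are different problems.

This paper finds the limit of possible improvement when packets are counted. We allow any adaptive algorithm and trains of up to $m$ packets. Thus $m=2$ is the probing scheme of [1], and $m=N$ includes multicast, charged once per receiver. Throughout, branching is bounded, and link delays are independent Gaussians with variances in a fixed range.

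For trees of depth at most $D$, where $D\ge4\log N$, we show that the optimal number of packets is

$$\tilde\Theta\big(N\min\{D^2,\,N^{2/3}\}\big)\ \text{ for } m=2,\qquad \tilde\Theta\big(N\min\{D,\,\sqrt{N/m}\}\big)\ \text{ for } 3\le m\le N.$$

The tilde hides powers of $\log N$. The lower bounds come from binary trees whose exact similarities satisfy the margin condition of [1]. Although $O(N\log N)$ exact similarities identify these trees, at depth of order $N^{1/3}$ they require $\Omega(N^{5/3})$ packets sent in pairs.

For the balanced trees analyzed in [1], we show that the optimum is

$$\Theta\left(\frac{N\log^2N}{\log(1+m/\log N)}\right).$$

A direct implementation of [1] sends $O(N\log^4N)$ packets. With pairs, this bound can be improved by one logarithm and no further. Longer trains give a linear saving until $m\approx\log N$ and only a logarithmic saving afterwards.

Section II reviews earlier work, and Section III sets up the model. Sections IV and V give the lower and upper bounds for trees of arbitrary shape. Section VI treats balanced trees, Section VII compares the bounds with prior methods, and Section VIII concludes. The longer proofs are in the appendix.

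## II. RELATED WORK

Packet-pair delay covariance is the basis of Network Radar [2]. The sequential algorithm of [3] and the ordering algorithms of [1] reduce the number of pairs examined. With exact measurements, $\Theta(N\log N)$ distance queries are necessary and sufficient at bounded degree [4], [5], [6]. Devroye, Lugosi and Zwiernik [7] give a query-optimal algorithm for Gaussian latent trees and analyze it under a uniform bound on estimation error. These query bounds do not account for the varying price of a measurement.

The closest statistical result is that of Bhamidi, Rajagopal and Roch [8]. They recover a routing tree from polylogarithmically many multicast delay samples by relying only on short distances, an idea from phylogenetics [9]. Mossel [10] reconstructs balanced phylogenies level by level using estimates of ancestral states, and Mossel, Roch and Sly [11] develop this approach for Gaussian models. In these works every sample observes every leaf.

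Probes to more than two, but not all, receivers appear as striped unicast [12] and flexicast [13] experiments for estimating link parameters. Counting individual scalar observations was proposed for graphical model selection in [14]. We know of no earlier matching bounds on the packet cost of adaptive topology discovery as a function of train length.

Our algorithms use centroid insertion [15], the noisy tree walk of [16] (used for hierarchies in [17]), short distances [8], [9], and level-by-level reconstruction [10], [11]. The new contributions are the lower bounds and the probing schedules that meet them.

## III. PACKET TRAINS

The source $o$ is joined by one link to the root router of a tree $T$. The other leaves are the $N$ end hosts. The depth of $T$ is the largest number of links from $o$ to a host. Fix known constants $\ell\ge2$ and $\beta\ge2$.

**Condition 1:** Every router has between $2$ and $\ell$ children, and every link $e$ has an unknown variance $w_e\in[1,\beta]$.

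**Definition 1:** A *train* is sent to a set $A$ of at most $m$ hosts and costs $|A|$ packets. Each link draws a fresh independent delay $Z_e\sim\mathcal N(0,w_e)$. For a node $u$, let $d_u$ be the sum of the $Z_e$ on the path from $o$ to $u$, with $d_o=0$. The train returns $(d_x)_{x\in A}$.

Unknown mean delays can be removed by subtracting two trains, which changes only constants.

**Definition 2:** The *packet complexity* of a class of trees is the least $P$ for which some adaptive randomized algorithm sends at most $P$ packets and, on every tree of the class, outputs the labeled topology with probability at least $2/3$.

Constants may depend on $\ell$ and $\beta$. We take $N$ sufficiently large and $2\le m\le N$. Logarithms are to base two unless marked, and divergences are in nats.

The length of the path between two nodes is $\rho(u,v)=\operatorname{var}(d_u-d_v)$. To estimate such quantities we use Bernstein's inequality in the following form. If $U,V$ are jointly Gaussian and centered, $\operatorname{var}U\operatorname{var}V\le\sigma^2$, and $\eta\le\sigma$, then the average $\hat c$ of $t$ independent copies of $UV$ satisfies

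$$\Pr\big(|\hat c-\operatorname{cov}(U,V)|\ge\eta\big)\le2e^{-c_0t\eta^2/\sigma^2},\tag{1}$$

where $c_0>0$ is absolute. In particular, $O(\log N)$ pairs estimate any leaf distance to within a small constant relative error.

For a set $S$ of leaves, let $T_S$ be the unrooted tree they span, with nodes of degree two suppressed. Let $v$ be an internal node of $T_S$, and choose a *reference* $a_i\in S$ in each direction from $v$. A *direction test* for a new host $x$ reports which $a_i$, if any, lies in the same component of $T-v$ as $x$.

**Proposition 1:** Suppose $\rho(x,a_i)\le A$ and $\rho(a_i,a_j)\le B\le A$ for all $i,j$. A direction test with error probability $N^{-5}$ costs $O(A^2\log N)$ packets with pairs and $O(AB\log N)$ with triples.

*Proof:* Define

$$g(x;a,a')=\operatorname{cov}(d_x-d_a,\;d_{a'}-d_a)=\tfrac12\big(\rho(x,a)+\rho(a,a')-\rho(x,a')\big).$$

This is the common length of the paths from $a$ to $x$ and from $a$ to $a'$. For distinct $i,j,j'$ we have $g(a_{j'};a_i,a_j)=\rho(a_i,v)$. If $x$ lies in direction $i$, then $g(x;a_i,a_j)\le\rho(a_i,v)-1$. Otherwise $g(x;a_i,a_j)\ge\rho(a_i,v)$.

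It therefore suffices to estimate $O(1)$ values of $g$ to within $1/5$. Apply (1) to the covariance when using triples, and to the three distances when using pairs. ∎

Repeatedly testing at a centroid of the remaining candidate region locates the attachment point of $x$ in $O(\log|S|)$ tests [15]. Consequently, if all distances in $S$ are at most $A$, then $T_S$ can be built from pairs, with failure probability $O(N^{-3})$, using

$$O(|S|\,A^2\log|S|\log N)\ \text{ packets.}\tag{2}$$

Our lower bounds use the following estimate, in which $\|\cdot\|$ is the Frobenius norm.

**Proposition 2:** Let $k>0$, $\Sigma_0=kI+GG^\top$, and $\Sigma=kI+(G+E)(G+E)^\top+F$, with $F$ symmetric and $\Sigma\succeq kI$. The KL divergence between $\mathcal N(0,\Sigma)$ and $\mathcal N(0,\Sigma_0)$, in either order, is at most $5\|E\|^2/k+\|F\|^2/k^2$.

*Proof:* See Appendix A.

## IV. LOWER BOUNDS FOR TREES OF ARBITRARY SHAPE

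Consider a host that lies far down one of many long branches. An algorithm can identify the branch by probing the host together with another host on it, but this requires guessing among many branches. Alternatively, it can detect the few links that the host shares with other branches, but this signal is weak. A long stem above the branches makes the signal weaker still for pairs, since one comparison host must be spent on cancelling the stem.

**Theorem 1:** Let $D\ge4\log N$. The packet complexity of trees of depth at most $D$ satisfying Condition 1 is

$$\Omega\big(N\min\{D^2,N^{2/3}\}\big)\ \text{ for } m=2,\qquad \Omega\left(\frac{N\min\{D,\sqrt{N/m}\}}{\log m}\right)\ \text{ for } m\ge3.$$

Both bounds hold for binary trees with link variances in $\{1,2\}$.

*Proof:* Set $K=\lfloor\min\{D/8,N^{1/3}\}\rfloor$ if $m=2$, and $K=\lfloor\min\{D/8,\sqrt{N/m}\}\rfloor$ otherwise. Let $M$ be the largest power of two with $5KM\le N$.

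*Construction.* Links have variance one unless stated otherwise.

- A *stem* of $K+1$ links leads from $o$ to the root of a complete binary *top tree* with $M$ leaves.
- From each of these leaves descends a *branch* of $2K$ links of variance two, ending at a host. Every other node of the branch, including its first, carries a pendant host.
- For each $i=K+1,\dots,2K$, assign $M/2$ *hidden hosts* to distinct uniformly random branches, independently for different $i$. Attach each at the midpoint of the $i$th link of its branch, splitting that link into two unit links.
- Give each of the $K$ routers inside the stem a pendant host, except the first, which carries a binary tree of minimum depth on all remaining hosts.

There are $KM/2>N/20$ hidden hosts. The depth is at most $4K+\log N+2\le D$.

*A reference law.* Fix a hidden host $x$ and condition on the positions of all others. The branch $b$ of $x$ is uniform on a set $\Gamma$ of $M/2+1$ branches. The joint law of the other hosts' delays does not depend on $b$.

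Let $P_b$ be the true law. Let $Q$ be the law in which $x$ instead hangs from the root of the top tree by a private link, with $\operatorname{var}d_x$ unchanged. This law does not depend on $b$.

Call a train a *hit* for $b$ if it contains $x$ and another host on branch $b$. Let $P_b'$ answer hits according to $Q$ and all other trains according to $P_b$. We claim that for each train containing $x$, the divergence $\mathrm{KL}(Q\|P'_b)$ averaged over $b\in\Gamma$ is at most

$$\kappa=48/K^2\ \text{ for } m=2,\qquad \kappa=(\log m+3)/(2K)\ \text{ for } m\ge3.\tag{3}$$

Let $p$ be the number of top-tree links on the path to branch $b$ that are used by other hosts of the train. Each host shares at least $j$ such links with at most $M2^{-j}$ branches. Hence $\Pr_b(p\ge j)\le(m-1)2^{1-j}$. Hits contribute zero divergence, so suppose the train is not a hit.

For $m\ge3$, write $d_x$ under $P_b$ as the stem delay plus $\xi+\nu$. Here $\xi$ is the delay on the $p$ shared links, and $\nu$ is private with variance at least $2K$. Under $Q$, the variable $\xi$ is replaced by an independent copy $\xi'$. By convexity, the divergence is at most $\mathbb E(\xi-\xi')^2/(4K)=p/(2K)$. Finally, $\mathbb E_b\,p\le\log m+3$.

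For $m=2$, the laws differ only if the second host $y$ lies below the top tree. In both laws, $c=\operatorname{cov}(d_x,d_y)$ satisfies $c\ge K$, $\operatorname{var}d_y\ge c$ and $\operatorname{var}d_x\ge c+2K$. Both covariance matrices therefore dominate

$$K\begin{pmatrix}3&1\\1&1\end{pmatrix}\succeq\frac K2I.$$

They differ by $p$ in the off-diagonal entries only. Proposition 2, with $E=0$ and $k=K/2$, bounds the divergence by $8p^2/K^2$. Since $\mathbb E_b\,p^2\le\sum_{j\ge1}(2j-1)2^{1-j}=6$, claim (3) follows.

*Counting trains.* Put $t=\lfloor\min\{M/(24m),\,1/(18\kappa)\}\rfloor$, and stop the algorithm just before its $(t+1)$st train containing $x$. Let $\mathcal E_b$ be the event that this stopped run makes a hit for $b$ or finishes with the topology corresponding to $b$.

The laws $P_b$ and $P_b'$ agree until the first hit, so $P_b(\mathcal E_b)=P_b'(\mathcal E_b)$. Under $Q$ the run is independent of $b$, and $\mathcal E_b$ holds for at most $tm+1$ values of $b$. The chain rule, (3) and Pinsker's inequality give

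$$\mathbb E_b\,P_b(\mathcal E_b)\le\frac{tm+1}{|\Gamma|}+\sqrt{t\kappa/2}\le\frac13.$$

Now remove the conditioning. An algorithm that succeeds with probability $2/3$ must place $x$ in more than $t$ trains with probability at least $1/3$. Summing over hidden hosts gives $P\ge N(t+1)/60$. Since $M>N/(10K)$, we have $t+1=\Omega(K^2)$ for $m=2$ and $t+1=\Omega(K/\log m)$ otherwise. ∎

## V. LANDMARK-BASED TOPOLOGY DISCOVERY

The two strategies in Section IV can be combined to match the lower bound. Coarse measurements against about $N/R$ random landmarks locate every host to within about $R$. Direction tests then finish the search locally.

With pairs, each test costs about $R^2$. With triples, it costs about $R$ times the distance between the references. Inserting hosts in random order makes that distance polylogarithmic on average.

Set $R=\min\{D,N^{1/3}\}$ for $m=2$, and $R=\min\{D,\sqrt{N/m}\}$ for $m\ge3$. For a sufficiently large constant $C$, define

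$$n_0=\lceil N/R\rceil,\qquad r_n=C(N/n)\log N,\qquad r=r_{n_0},\qquad \lambda=10r\big(1+\log(N+1)\big).$$

**Algorithm 1 – LANDMARKTOPO**

*Given:* The end hosts, the train length $m$, and the depth bound $D$.

*Main Body:*

1. Order the hosts uniformly at random. Let $S_n$ consist of $o$ and the first $n$ hosts. Call the members of $S_{n_0}$ *landmarks*.
2. If $R=D$, give every host the *anchor* $o$. Otherwise:
   - Estimate all host-to-landmark distances to within a factor in $[1/2,3/2]$, and join pairs whose estimate is at most $5r$.
   - Reorder the landmarks by breadth-first search from $o$ in the resulting graph on landmarks, taking parents as anchors.
   - Anchor every other host at a landmark joined to it.
3. Insert the landmarks, and then the other hosts, in order by centroid search. To test $x$ at $v$:
   - In each direction, choose a reference $a_i$ at the fewest edges from $v$ in the current tree.
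   - Estimate $\rho(x,a_1)$ to within a factor in $[1/2,3/2]$.
   - If the estimate exceeds $3\lambda$, report the direction of the anchor of $x$. Otherwise apply Proposition 1.

*Output:* The resulting tree, rooted at $o$.

**Theorem 2:** On trees of depth at most $D$ satisfying Condition 1, LANDMARKTOPO succeeds with probability $1-o(1)$. It uses $O(NR^2\log^6N)$ packets for $m=2$ and $O(NR\log^7N)$ packets for $m\ge3$.

*Proof:* See Appendix B.

## VI. BALANCED TREES

Now let $T$ be a balanced $\ell$-ary tree with $N=\ell^h$. The root router has level $0$ and the hosts have level $h$.

### A. An Optimal Probing Schedule

A long train helps in two ways. Averaging $n$ reference hosts gives a more accurate estimate of a router's delay, up to $n\approx h$. Any remaining room in the train can hold references for many routers, so that a host descends $b$ levels at once.

Set $b=\max\{1,\lfloor\frac14\log_\ell(m/h)\rfloor\}$. Let $n$ be the largest power of $\ell$ not exceeding $\max\{1,\min\{h,m/(8\ell^{2b})\}\}$. For a large constant $C$, put

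$$k_1=\lceil6\log_\ell h\rceil,\quad k_0=k_1+\lceil\log_\ell h\rceil,\quad J=\lfloor(h-k_0)/b\rfloor-1,\quad t=\lceil Ch^2/n\rceil.$$

Then $n=\Theta(\min\{m,h\})$, $b\le h/4$ and $Jb\ge h/3$. Moreover,

$$\frac{h^3}{nb}=\Theta\left(\frac{h^2}{\log(1+m/h)}\right).\tag{4}$$

Call the nodes at level $Jb$ *buckets*. The *search tree* consists of the nodes at levels $0,b,\dots,Jb$, with an infinite chain of copies of each bucket appended below it.

**Algorithm 2 – BALANCEDTOPO**

*Given:* The $N=\ell^h$ end hosts and the train length $m$.

*Main Body:*

1. Sample each host with probability $h^{-4}$. Reconstruct the tree on the sample and $o$ using (2).
2. For each node $u$ at level at most $h-k_0$, choose one sampled host below each of its $n$ descendants $\log_\ell n$ levels down. Let $\hat d_u$ be their average delay.
3. Define a *membership test* for a host $x$ at a nonroot node $u$ as follows. Fix a sibling $u'$ of $u$ in $T$. Using $t$ trains, estimate $\operatorname{cov}(d_x,\hat d_z-\hat d_{u'})$ for every $z$ lying $b$ levels below $u$. Accept if some estimate is at least $b/2$.
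4. Start all hosts at the root of the search tree and run $3J$ rounds. In each round, a host at $v$ is tested at $v$, where the root always accepts.
   - On rejection, it moves to the parent of $v$.
   - On acceptance at a bucket or a copy, it moves to the next copy.
   - On acceptance elsewhere, it is tested at the children of $v$ and moves to the first that accepts, if any.
5. Assign each host to the bucket on whose chain it ends. Reconstruct each bucket as in Appendix C.

*Output:* The assembled tree.

**Theorem 3:** On balanced $\ell$-ary trees satisfying Condition 1, BALANCEDTOPO succeeds with probability $1-o(1)$ using $O\big(N\log^2N/\log(1+m/\log N)\big)$ packets.

*Proof:* See Appendix C.

### B. A Matching Lower Bound

A uniform bound on the information in a packet does not suffice here. Once an algorithm has approximately located a host, it can choose nearby references and obtain much more information per packet.

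We handle this by adding an assistant who occasionally reveals the common route of two probed hosts. The assistant is more likely to speak when the train would be unusually informative. One announcement locates two hosts along the same route, so announcements supply only about half of the required information, plus a small amount per packet. Given the announcements, the packets themselves carry little information.

**Theorem 4:** The packet complexity of balanced $\ell$-ary trees is $\Omega\big(N\log^2N/\log(1+m/\log N)\big)$, even when all link variances are known to equal one.

*Proof:* See Appendix D.

## VII. COMPARISON WITH PRIOR METHODS

Table I translates earlier methods into our model; those papers do not state the bounds in this form. For balanced trees, (1) shows that $O(\log^3N)$ pairs estimate a similarity to within $1/5$. This gives the margin condition of [1] with $\delta=1/2$. For arbitrary trees, the short-distance method of [8] needs polylogarithmically many samples of every pair. Covering all pairs once by trains of length $m$ costs $O(N^2/m)$ packets.

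**TABLE I.** Packets needed under Condition 1 and Definition 1.

| Trees | Train length | Direct use of prior methods | Optimum |
|---|---|---|---|
| Any depth | $2$ | $\tilde O(N^2)$ | $\tilde\Theta(N^{5/3})$ |
| Any depth | $3$ | $\tilde O(N^2)$ | $\tilde\Theta(N^{3/2})$ |
| Any depth | $m\ge3$ | $\tilde O(N^2/m)$ | $\tilde\Theta(N^{3/2}/\sqrt m)$ |
| Balanced | $2$ | $O(N\log^4N)$ | $\Theta(N\log^3N)$ |
| Balanced | $m$ | – | $\Theta\big(N\log^2N/\log(1+m/\log N)\big)$ |

## VIII. CONCLUSIONS / FUTURE WORK

In the Gaussian delay model, the cost of topology discovery depends on depth and train length in ways that a count of similarities conceals. Pairs are within a factor $O(\log^2N)$ of multicast on balanced trees. On deep trees they are polynomially worse even than triples.

The polynomial separation requires polynomial depth, and logarithmic gaps remain between Theorems 1 and 2. Our upper bounds also assume perfect correlation within a train, which long unicast trains only approximate. Determining the optimum when this correlation decays along the train is a natural next problem.

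## IX. APPENDIX

### A. Proof of Proposition 2

Put $\Delta=\Sigma-\Sigma_0$, $\Psi=\Sigma_0^{-1}-\Sigma^{-1}$ and $\tau=\operatorname{tr}(\Psi\Delta)$. The two divergences sum to $\tau/2$.

With $X=\Sigma^{-1/2}\Delta\Sigma_0^{-1/2}$, we have $\tau=\|X\|^2$ and $\Psi=\Sigma^{-1/2}X\Sigma_0^{-1/2}$. Since $GG^\top\preceq\Sigma_0$ and both covariances dominate $kI$,

$$\|\Psi\|\le\sqrt\tau/k,\qquad\|\Psi G\|\le\sqrt{\tau/k},\qquad\Psi\preceq I/k.$$

Write $e=\|E\|/\sqrt k$ and $f=\|F\|/k$. Expanding $\Delta=EG^\top+GE^\top+EE^\top+F$ gives

$$\tau\le\sqrt\tau\,(2e+f)+e^2\le\tau/2+(2e+f)^2/2+e^2.$$

Hence $\tau\le10e^2+2f^2$. ∎

### B. Proof of Theorem 2

*Random hosts are well spread.* A *side* of a link is a component left by deleting it. We claim that, with probability at least $1-4/N^2$, the following holds for all $n$: every side containing a member of $S_n$ contains one within distance $r_n$ of both ends of the link.

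Root the side at its end of the link, and put $t=\lceil4(N/n)\ln N\rceil$. If its height is at most $t$, all its leaves are close enough. Otherwise it contains a path of $t$ internal nodes descending from its root. Each has a child off the path, and each such child has a leaf within $\log(N+1)$ links below it. This gives $t$ distinct leaves within distance $r_n$. The set $S_n$ misses them all with probability at most $e^{-tn/N}\le N^{-4}$. A union bound over at most $4N$ sides and $N$ values of $n$ proves the claim.

The claim has three consequences.

1. Every edge of $T_{S_n}$ has length at most $2r_n$. To see this, apply the claim to both sides of a link inside that edge.
2. Every node of $T$ is within $r_n$ of $S_n$, since one side of each link contains $o$.
3. Joining members of $S_n$ at distance at most $3r_n$ gives a connected graph. Indeed, map each node of $T$ to its nearest member. The images of adjacent nodes are within $2r_n+\beta\le3r_n$.

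*Anchors.* Suppose $R<D$. By consequences 2 and 3, Step 2 gives each host an earlier anchor at distance at most $10r$. To obtain the estimates, divide hosts and landmarks into blocks of size at most $\lfloor m/2\rfloor$. Send $O(\log N)$ trains to each union of a host block and a landmark block. This costs $O(N(1+n_0/m)\log N)$, which is $O(NR^2\log N)$ for $m=2$ and $O(NR\log N)$ otherwise.

If $R=D$, the anchor $o$ is within $\beta D\le10r$ at no cost.

*Insertion.* After $n$ insertions, every edge of the current tree has length at most $10r_{\max\{n,n_0\}}$. For $n\ge n_0$ this is consequence 1. For $n<n_0$, the host–anchor pairs connect the inserted leaves, so every edge lies on the path of such a pair.

Every direction from $v$ contains a leaf within $1+\log(N+1)$ edges. The references are therefore within a distance $\lambda_n\le\lambda$ of $v$, where

$$\lambda_n=O\big(\min\{R,N/n\}\log^2N\big).$$

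If the coarse estimate in Step 3 exceeds $3\lambda$, then $\rho(x,v)>\lambda\ge10r$. In that case $v$ is not on the path from $x$ to its anchor, and the reported direction is correct. Otherwise Proposition 1 applies with $A=8\lambda$ and $B=2\lambda_n$.

Each insertion makes $O(\log N)$ tests. With pairs, the total cost is $O(N\lambda^2\log^2N)=O(NR^2\log^6N)$. With triples, it is

$$O\Big(\lambda\log^2N\sum_n\lambda_n\Big)=O(NR\log^7N).$$

All estimates succeed with probability $1-o(1)$. We abort any run that exceeds the stated budget. ∎

### C. Proof of Theorem 3

*The sample.* With probability $1-o(1)$, the sample has at most $2N/h^4$ hosts and meets every subtree of height $k_1$. Each such subtree is missed with probability at most $e^{-h^2}$. By (2), Step 1 costs $O(N)$ and reveals all levels up to $h-k_1$. Step 2 is therefore possible, and

$$\operatorname{var}(\hat d_u-d_u)\le\beta\Big(\sum_{i\ge1}\ell^{-i}+h/n\Big)\le2\beta h/n.$$

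*Membership tests.* If $x$ lies below $u$, then taking $z$ to be an ancestor of $x$ gives $\operatorname{cov}(d_x,\hat d_z-\hat d_{u'})\ge b+1$. If $x$ does not lie below $u$, every such covariance is at most zero.

The two variances are $O(h)$ and $O(b+h/n)$, so (1) applies with $\sigma^2=O(bh^2/n)$ and $\eta=b/2$. Each estimate errs by $b/2$ or more with probability at most $2e^{-\Omega(Cb)}$. A host uses at most $4\ell^{2b}$ estimates in a round. For large $C$, its round contains an error with conditional probability at most $\ell^{-15b}$.

*The walk.* An error-free round moves a host one step toward the far end of its correct chain. Any other round moves it at most one step away. With fewer than $J$ erroneous rounds, its net progress exceeds $J$, so it ends on the correct chain. The failure probability per host is at most

$$2^{3J}\ell^{-15bJ}\le N^3N^{-5}=N^{-2}.$$

*Sharing trains.* Suppose $m\ge8\ell^2$. The tests at one search node use at most $4n\ell^{2b}\le m/2$ references. Divide the hosts at that node into groups of $\lfloor m/2\rfloor$, treating all copies of a bucket as one node. Each group shares $t$ trains with the references.

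Full groups cost at most $3t$ packets per host. Each search node has at most one incomplete group, and the references of these groups number $O(n\ell^{(J+1)b})=O(N)$ in total. A round therefore costs $O(Nt)$.

If $m<8\ell^2$, then $n=b=1$. Estimating each covariance separately with $O(h^2)$ pairs gives the same error and cost bounds. In either case Step 4 costs $O(NtJ)=O(Nh^3/(nb))$, as required by (4).

*The buckets.* Each bucket has height $k=h-Jb$, where $k_0+b\le k<k_0+2b$. It suffices to spend $O(h^2/k)$ packets per host.

If $k\le h^{1/4}$, apply (2) with $A=O(k)$. The cost per host is $O(k^3h)=O(h^2/k)$. The root of a balanced tree is the center of its unrooted topology, so the bucket is recovered.

If $k>h^{1/4}$, then $b\ge k_0$ and $\ell^k\le\ell^{3b}\le m$. Send $O(\log N)$ trains to the entire bucket, at a cost of $O(h)=O(h^2/k)$ per host. We reconstruct it from the bottom up, as in [10], [11].

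Let $\bar d_u$ be the average delay of the hosts below $u$, so that $\operatorname{var}(\bar d_u-d_u)\le\beta$. For distinct routers $u,v$ of equal height, choose distinct children $u_1,u_2$ and $v_1,v_2$. Then

$$\operatorname{cov}(\bar d_{u_1}-\bar d_{v_1},\;\bar d_{u_2}-\bar d_{v_2})=\rho(u,v),$$

and both variances are $O(\rho(u,v))$. For hosts, use $\operatorname{var}(d_u-d_v)$. By (1) and a union bound over these $O(N^2)$ statistics of the true tree, all estimates $\hat\rho$ have relative error at most $1/(100\beta)$ with probability $1-o(1)$.

Suppose the subtrees of one height are known. Declare their roots $u,v$ siblings if $\hat\rho(u,v)\le3\beta$ and no two further roots $a,a'$ satisfy

$$\hat\rho(u,a)\le3\beta,\quad\hat\rho(v,a')\le3\beta,\quad\hat\rho(u,v)+\hat\rho(a,a')-\hat\rho(u,a)-\hat\rho(v,a')>2.$$

When the three estimates bounded by $3\beta$ meet those bounds, the four true distances sum to at most $24\beta$. The last expression then has error below one. For siblings $u,v$, its true value is always at most zero. For nonsiblings, choosing $a,a'$ to be siblings of $u,v$ makes it twice the distance between their parents, which is at least four. Since siblings are within $2\beta$, the rule is correct at every height.

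As before, we abort any run that exceeds the budget. ∎

### D. Proof of Theorem 4

We use random instances and may fix the algorithm's random seed. Let $P$ be its packet budget.

**Case 1: $m\le N^{1/32}$.** Identify host positions with words in $\{1,\dots,\ell\}^h$. Put $H=\lfloor h/2\rfloor$ and $k=h-H$. Call the first $H$ digits the *address* and the rest the *suffix*.

Assign suffixes publicly, with $\ell^H$ hosts for each. Fix the addresses in one suffix class publicly. In every other class, assign addresses by an independent uniformly random bijection. The topology determines the resulting assignment $\Theta$, whose entropy is

$$(\ell^k-1)\ln(\ell^H!)=(1-o(1))NH\ln\ell.$$

By Fano's inequality, any transcript $W$ that determines the algorithm's output satisfies

$$I(\Theta;W)\ge(2/3-o(1))NH\ln\ell.\tag{5}$$

*The assistant.* Set $L=0$ if $m\le k$, and $L=\lceil100\ln(m/k)\rceil$ otherwise. Let $f_x$ be the number of leading address digits of $x$ announced so far, initially zero.

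Before a train $A$ is answered, the assistant examines its pairs $\{x,y\}$ in a fixed order. Let $p$ be the length of their common address prefix, and put $a=p-\min\{f_x,f_y\}$. The assistant announces this prefix:

- with probability one, if $p=H$ and $a\ge1$;
- with probability $q_a=100a/k^2$, if $p<H$ and $a>L$.

Otherwise it is silent. Note that $q_a\le1$ for large $N$.

An announcement raises both $f_x$ and $f_y$ to at least $p$. Its *gain*, the increase in $\sum_xf_x$, is $a+a'$, where

$$a'=(p-\max\{f_x,f_y\})_+\le a.$$

Given the past, the announcement is specified by $a$ and $a'$ new digits. The total gain is at most $NH$. At most $N$ announcements have $p=H$, since each completes an address.

Let $W$ contain all announcements, silences and delays. For any law $Q$ not depending on $\Theta$,

$$I(\Theta;W)\le\mathbb E\ln\frac{dP_\Theta}{dQ}(W).$$

We define $Q$ step by step and bound each contribution.

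*Announcements.* Under $Q$, give each announcement with $p<H$ and $a>L$ probability $q_ae^{-a/50}\ell^{-a'}$. Give each announcement with $p=H$ probability $\ell^{-a'}/(mk^2)$. These probabilities sum to at most

$$\zeta=\frac1{mk^2}+\sum_{a>L}\frac{100a}{k^2}e^{-a/50}=O\left(\frac{1/m+e^{-L/100}}{k^2}\right)\le\frac12.$$

Silence receives the remaining probability, so it contributes at most $2\zeta$ to the log likelihood ratio. An announcement contributes at most $a/50+a'\ln\ell$ if $p<H$, and $\ln(mk^2)+a'\ln\ell$ if $p=H$.

At most $mP/2$ pairs are examined, and $a'$ is at most half the gain. The total contribution is therefore at most

$$\left(\tfrac1{50}+\tfrac12\ln\ell\right)NH+N\ln(mk^2)+\zeta mP.\tag{6}$$

*Delays.* Under $Q$, a host with $f_x=H$ follows its true path, which is now known. Any other host follows the source link and its $f_x$ announced links, and then $h-f_x$ private unit links.

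Fix $\Theta$ and the history after all pairs of $A$ have been examined. Split each delay into a lower part, from the last $k$ links, and an upper part. Group the hosts of $A$ by address. Every group with more than one host has a fully announced address. Thus, under both laws, the upper part is constant within each group. The lower parts have the same distribution under both laws and are independent across groups.

For a group of size $n$, the covariance $B$ of the lower parts satisfies $B\succeq(k/n)\mathbf1\mathbf1^\top$. This follows from Cauchy–Schwarz at each of the $k$ levels, where the group uses at most $n$ links.

The observations can therefore be simulated from ones with independent $\mathcal N(0,k)$ lower parts: average within each group, and add independent noise of covariance $B-(k/n)\mathbf1\mathbf1^\top$. The same simulation works under both laws. By data processing, it suffices to bound the divergence with independent lower parts.

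Let row $x$ of $G$ indicate the upper links used by $x$ under $Q$, indexing private links by host and level. Define $G+E$ in the same way, with $f_x$ replaced by $\min\{f_x+L,H\}$. Then $\|E\|^2\le2L|A|$.

The true upper covariance is $(G+E)(G+E)^\top+F$. Here $F$ has zero diagonal and $F_{xy}=(a_{xy}-L)_+$, where $a_{xy}$ is the value of $a$ after all the examinations. Proposition 2 bounds the divergence of this train by

$$\frac{10L|A|}k+\frac2{k^2}\sum_{\{x,y\}\subseteq A}(a_{xy}-L)_+^2.$$

Pairs with $p=H$ contribute zero to the sum. For other pairs, $a$ can only have decreased since their examination. If $a>L$ at that time, the conditional expected gain was at least $q_aa=100a^2/k^2$. The second term, summed over all trains, thus has expectation at most $1/50$ of the expected total gain. Hence delays contribute at most

$$10LP/k+NH/50.\tag{7}$$

*Combining the bounds.* We have $1/25\le(\ln\ell)/16$ and $\ln(mk^2)\le(1/16+o(1))H\ln\ell$. Our choice of $L$ gives $L/k+\zeta m=O(\ln(1+m/k)/k)$. Adding (6) and (7) yields

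$$I(\Theta;W)\le(5/8+o(1))NH\ln\ell+O\left(\frac{P\ln(1+m/k)}k\right).$$

Since $5/8<2/3$, comparison with (5) gives $P=\Omega\big(NHk/\ln(1+m/k)\big)$, as claimed.

**Case 2: $m>N^{1/32}$.** The required bound is now $\Omega(N\log N)$. There are $U=N/\ell^2$ subtrees of height two. In each, fix two hosts with different parents and exchange them according to an independent fair bit. With every train, also reveal the delays at the roots of these subtrees.

The likelihood factorizes, so the bits remain independent given the transcript. Let $\Lambda_i$ be their posterior log odds. A train changes $\Lambda_i$ only if it contains a host of subtree $i$. The expected absolute change is then at most a constant $C$, because only finitely many pairs of nondegenerate Gaussian laws can occur. Thus $\mathbb E\sum_i|\Lambda_i|\le CP$.

Suppose $P\le U\ln U/(40C)$. By Markov's inequality, with probability at least $9/10$, at least half of the bits have $|\Lambda_i|\le\frac12\ln U$. On this event, every assignment of the bits has posterior probability at most

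$$\left(1-\frac1{1+\sqrt U}\right)^{U/2}=o(1).$$

The algorithm then succeeds with probability at most $1/10+o(1)$, a contradiction. ∎
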